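# The best solvability constant for generalized nonlinear variational-like inequalities in $\ell_p$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gao, Wang and Zhao considered a variational-like inequality on a bounded closed convex subset of a reflexive Banach space, with an $\eta$-strongly monotone part of modulus $\beta$, a Lipschitz part of constant $\gamma r$, and a compact part. They obtained a solution when $\gamma r<\beta$. Keeping their other hypotheses, we determine how far this condition can be relaxed in $\ell_p$, $1<p\le 2$. A solution exists whenever $\gamma r<\Lambda_p\beta$, where $\Lambda_p$ is the best constant in an energy inequality for harmonic maps on finite networks. For every ratio $\gamma r/\beta>\Lambda_p$ we construct a problem without solutions. We prove that $\Lambda_p>1$ for $p<2$ and that $(p-1)\Lambda_p\to1/4$ as $p\downarrow1$. In $L_p[0,1]$, by contrast, no relaxation is possible.

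**MSC:** 47J20; 47H05; 47H10

**Keywords:** Variational-like inequality; Strongly monotone operator; 0-diagonal concavity; Best constant; Electrical network

## 1 Introduction

Many existence theorems for variational inequalities require a strongly monotone term to dominate a Lipschitz term. Ding [5] and Liu–Ume–Kang [11] studied variational-like inequalities in reflexive Banach spaces. In 2020, Gao–Wang–Zhao [7, Theorem 3.1] treated problem (2.1) below, which also depends on a compact mapping. They assumed that the Lipschitz constant $\gamma r$ is smaller than the modulus of monotonicity $\beta$. This makes an inner solution map a contraction, after which Schauder's theorem applies. Browder's semicontractive mappings [4] combine contraction and compactness in a similar way.

In Hilbert space, a classical example of Kakutani [8] shows that the ratio $\gamma r/\beta$ must stay below $1$. In 1985, Lin–Sternfeld [10] showed that every noncompact closed convex set in a Banach space has a Lipschitz self-map without fixed points. Thresholds above $1$ occur when all iterates of a map share one Lipschitz constant, and Tingley–Tingley [16] recently found the exact threshold of that kind in Hilbert space. No such hypothesis is available for (2.1).

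We show that the condition $\gamma r<\beta$ is nevertheless not optimal in $\ell_p$, $1<p<2$. Let $\kappa(B)$ be the largest constant for which it can be replaced by $\gamma r<\kappa(B)\beta$ in the space $B$, under the remaining hypotheses (H1)–(H4) below. We prove that
$$\kappa(\ell_p)=\Lambda_p\quad(1<p\le2),\qquad 2^{2/p-1}\le\Lambda_p\le\frac1{p-1},\qquad \lim_{p\downarrow1}\,(p-1)\Lambda_p=\frac14,$$
where $\Lambda_p$ is the network constant of Definition 2.3. Thus the admissible range grows by an unbounded factor as $p\downarrow1$, with no further assumption on the operators. On the other hand, $\kappa(L_p[0,1])=1$ for $1<p<\infty$. To our knowledge, neither the improvement in $\ell_p$ nor its size has appeared before.

Section 3 proves existence by summing the monotonicity inequality over a network spanned by Galerkin solutions. Section 4 constructs the unsolvable problems. It uses the duality approach to extension problems of Minty [12] and Ball [1], and Klee's idea [9] of pushing a fixed point along a ray. Section 5 estimates $\Lambda_p$. The closest network estimate that we know is the logarithmic bound on increments of hitting probabilities due to Schild–Rao–Srivastava [13, Proposition 3.2].

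## 2 Preliminaries

Let $D$ be a nonempty bounded closed convex subset of a real reflexive Banach space $B$. Given $E,F:D\to B^*$, $N:B^*\times B^*\to B^*$, $\eta:D\times D\to B$, $g:D\to D$ and $b:D\times D\to\mathbb R$, the problem of [7] is to find $u\in D$ such that
$$\langle N(Eu,Fu),\eta(v,u)\rangle+b(gu,v)-b(gu,u)\ge0,\quad\forall v\in D. \tag{2.1}$$
We assume the following for all $x,y\in D$ and $a,a',\zeta\in B^*$, with positive constants.

**(H1)** The function $b(gx,\cdot)$ is convex and Lipschitz on $D$. The difference $b(gx,\cdot)-b(gy,\cdot)$ is affine, with Lipschitz constant at most $\gamma r\|x-y\|$.

**(H2)** $E$ is continuous with relatively compact range, $F$ and $N(Ex,F\cdot)$ are continuous, and $\|N(a,\zeta)-N(a',\zeta)\|\le\alpha\|a-a'\|$.

**(H3)** $\eta(x,y)=-\eta(y,x)$, $\|\eta(x,y)\|\le\delta\|x-y\|$, and $\eta(\cdot,y)$ is weak-to-weak continuous.

**(H4)** $\langle N(a,Fx)-N(a,Fy),\eta(x,y)\rangle\ge\beta\|x-y\|^2$. Moreover, if $x=\sum\lambda_iv_i$ is a convex combination of points of $D$, then $\sum\lambda_i\langle N(Ey,Fx),\eta(x,v_i)\rangle\le0$ (0-diagonal concavity, cf. [18]).

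*Remark 2.1* Conditions (H2)–(H4) are those of [7, Theorem 3.1]. There $g$ is $r$-Lipschitz, and $b$ is linear in its first argument and convex in its second, with
$$b(z,v)\le\gamma\|z\|\|v\|,\qquad b(z,v)-b(z,w)\le b(z,v-w).$$
The proof in [7] applies these inequalities to the differences $gx-gy$ and $v-w$, and we read them in that sense. They then imply (H1). Indeed, the second one, used for $\pm z$ with $z=gx-gy$, gives $b(z,v)-b(z,w)=b(z,v-w)$. Hence $b(z,\cdot)$ is midpoint affine, and the first inequality supplies the Lipschitz bounds.

**Definition 2.1** The *solvability constant* $\kappa(B)$ is the supremum of all $c$ such that every problem (2.1) in $B$ satisfying (H1)–(H4) and $\gamma r<c\beta$ has a solution.

Unless stated otherwise, $1<p\le2$ and $1/p+1/q=1$.

**Definition 2.2** The set $D$ has the *lower $p$-estimate* if
$$\liminf_n\,\bigl(\|x+z_n\|^p-\|z_n\|^p\bigr)\ge\|x\|^p \tag{2.2}$$
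for every $x\in B$ and every weakly null sequence $(z_n)$ in $D-D$.

In that case (2.2) also holds for nets, since a point in the weak closure of a bounded subset of $B$ is the weak limit of a sequence from that subset (Eberlein–Šmulian). Every $D$ in $\ell_p$, or in an $\ell_p$-sum of finite-dimensional spaces, has the lower $p$-estimate. By the Brezis–Lieb lemma [3], so does every $D\subset L_p[0,1]$ that is relatively compact for convergence in measure.

**Lemma 2.1**

(a) ([6]) *Let $Z\subset B$ be nonempty, compact and convex. Suppose that closed sets $P(v)\subset Z$, $v\in Z$, satisfy $\operatorname{conv}\{v_1,\dots,v_m\}\subset\bigcup_iP(v_i)$ for all finite subsets of $Z$. Then they have a common point.*

(b) ([14]) *Consider finitely many continuous concave functions on a compact convex subset of $\mathbb R^k$. If each of their convex combinations is nonnegative somewhere, then they are all nonnegative at one point.*

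(c) ([17]) *A continuous, strictly monotone, coercive map from a reflexive Banach space to its dual is bijective.*

(d) ([2, 17]) *The normalized duality map $J:\ell_p\to\ell_q$ is a homeomorphism that preserves supports, and $\langle Jx-Jy,x-y\rangle\ge(p-1)\|x-y\|^2$.*

**Definition 2.3** A *network* consists of a finite set $V$ containing distinct *terminals* $0,1,\dots,n$, with $n\ge1$, weights $w_{st}=w_{ts}\ge0$, and a map $h:V\to\Sigma_n=\operatorname{conv}\{0,e_1,\dots,e_n\}$ such that
$$h(0)=0,\qquad h(i)=e_i\ \ (1\le i\le n),\qquad \sum_tw_{st}\bigl(h(s)-h(t)\bigr)=0\ \text{ for every nonterminal }s.$$
Put $\mathcal E_p=\sum_{\{s,t\}}w_{st}\|h(s)-h(t)\|_p^2$. We denote by $\Lambda_p$ the least constant such that $\mathcal E_p\le\Lambda_p\mathcal E_2$ for every network.

Every choice of weights admits such an $h$: take $h_i(s)$ to be the probability that the weighted random walk from $s$ first meets the terminals at $i$. For $f:V\to\mathbb R^n$, summation by parts gives
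$$\sum_{\{s,t\}}w_{st}\langle f(s)-f(t),h(s)-h(t)\rangle=\sum_{i=0}^n\sum_tw_{it}\langle f(i),h(i)-h(t)\rangle. \tag{2.3}$$
Hence the left side equals $c\,\mathcal E_2$ whenever $f=ch$ on the terminals, and
$$\mathcal E_2=\sum_{i=1}^n\sum_tw_{it}\bigl(1-h_i(t)\bigr). \tag{2.4}$$

**Lemma 2.2** *For every $n\ge2$,*
$$\frac{\bigl((n-1)^p+n-1\bigr)^{2/p}}{n(n-1)}\le\Lambda_p\le\frac1{p-1}.$$
*In particular, $\Lambda_p\ge2^{2/p-1}$.*

*Proof* For the lower bound, join one nonterminal vertex to $1,\dots,n$ with unit weights. The value of $h$ at that vertex is $(1/n,\dots,1/n)$. For the upper bound, use (2.3) with $f=J\circ h$ and Lemma 2.1(d). □

## 3 Existence of solutions beyond the contraction condition

**Theorem 3.1** *Assume (H1)–(H4), and let $D$ have the lower $p$-estimate. If $\gamma r<\Lambda_p\beta$, then problem (2.1) has a solution.*

*Proof* Put $L=\gamma r$ and fix a network with
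$$L\,\mathcal E_2<\beta\,\mathcal E_p. \tag{3.1}$$

*Step 1: Galerkin solutions.* Write $\psi_a(x,y)=\langle N(a,Fx),\eta(y,x)\rangle$. This function is Lipschitz in $a$, uniformly in $x,y$. It is weakly continuous in $y$ and vanishes for $x=y$. For $a\in\overline{E(D)}$, conditions (H3) and (H4) give
$$\psi_a(x,y)+\psi_a(y,x)\le-\beta\|x-y\|^2, \tag{3.2}$$
$$\sum_i\lambda_i\psi_a(x,v_i)\ge0\quad\text{for every convex combination }x=\sum_i\lambda_iv_i. \tag{3.3}$$

By (H1)–(H3), the function $x\mapsto\psi_{Ex}(x,v)+b(gx,v)-b(gx,x)$ is norm continuous for each $v\in D$. Given a nonempty finite set $C\subset D$, let $P(v)$ be the subset of $\operatorname{conv}C$ on which this function is nonnegative. By (3.3) and the convexity in (H1), Lemma 2.1(a) applies. It yields $u_C\in\operatorname{conv}C$ with
$$-\psi_{Eu_C}(u_C,v)\le j_C(v):=b(gu_C,v)-b(gu_C,u_C),\quad\forall v\in\operatorname{conv}C. \tag{3.4}$$

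Take limits in $C$ along an ultrafilter containing all the sets $\{C:v\in C\}$, $v\in D$. Then $u_C\rightharpoonup u\in D$, $Eu_C\to a$ in norm, and $\|u_C-u\|\to d$, for some $u,a,d$. If $d=0$, passing to the limit in (3.4) shows that $u$ solves (2.1). We now prove that $d=0$.

*Step 2: the Lipschitz term.* Let $f=b(gu,\cdot)$. By (H1),
$$j_C(v)=f(v)-f(u_C)+\ell_C(v)-\ell_C(u_C),$$
where $\ell_C$ is affine, vanishes at $u$, and has Lipschitz constant at most $L\|u_C-u\|$. The pointwise limit $\ell$ of $\ell_C$ is affine and Lipschitz, hence weakly continuous on $D$, and $\ell(u)=0$. Also $f_\infty:=\lim_Cf(u_C)\ge f(u)$, by weak lower semicontinuity. The function $j=\lim_Cj_C$ satisfies $j(v)\le f(v)-f_\infty+\ell(v)+Ld^2$. Therefore
$$j(u)\le Ld^2,\qquad\lim_Cj(u_C)\le Ld^2. \tag{3.5}$$

*Step 3: summation over the network.* For finite sets $C_1,\dots,C_n$, put $u_i=u_{C_i}$ and
$$x_s=u+\sum_{i=1}^nh_i(s)(u_i-u)\in D,\qquad s\in V.$$
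Then $x_0=u$ and $x_i=u_i$ for $1\le i\le n$. At a nonterminal $s$ we have $\sum_tw_{st}(x_t-x_s)=0$, so $\sum_tw_{st}\psi_a(x_s,x_t)\ge0$ by (3.3). Summing (3.2) with the weights $w_{st}$, we obtain
$$\beta\sum_{\{s,t\}}w_{st}\|x_s-x_t\|^2\le-\sum_{i=0}^n\sum_tw_{it}\psi_a(x_i,x_t). \tag{3.6}$$

Let $\operatorname{LIM}=\lim_{C_1}\cdots\lim_{C_n}$, with values in $[-\infty,\infty]$. This is the limit along a product ultrafilter, so finite upper bounds on such limits may be added. Repeated use of (2.2) gives
$$\operatorname{LIM}\|x_s-x_t\|\ge d\,\|h(s)-h(t)\|_p. \tag{3.7}$$
Weak continuity gives $\operatorname{LIM}\psi_a(x_0,x_t)=\psi_a(u,u)=0$.

Now let $1\le i\le n$. The limits in $C_n,\dots,C_{i+1}$ turn $\psi_a(x_i,x_t)$ into $\psi_a(u_i,y)$, where
$$y=\sum_{m\le i}h_m(t)u_m+\Bigl(1-\sum_{m\le i}h_m(t)\Bigr)u.$$
Once $C_i$ contains $u,u_1,\dots,u_{i-1}$, we have $y\in\operatorname{conv}C_i$. Since $j_{C_i}$ is convex and vanishes at $u_i$, inequality (3.4) gives
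$$-\psi_{Eu_i}(u_i,y)\le\sum_{m<i}h_m(t)j_{C_i}(u_m)+\Bigl(1-\sum_{m\le i}h_m(t)\Bigr)j_{C_i}(u).$$
Take the limit in $C_i$, in which $Eu_i\to a$, and then the remaining limits. By (3.5),
$$\operatorname{LIM}\bigl(-\psi_a(x_i,x_t)\bigr)\le Ld^2\bigl(1-h_i(t)\bigr).$$
Together with (3.6), (3.7) and (2.4), this yields $\beta d^2\mathcal E_p\le Ld^2\mathcal E_2$. By (3.1), $d=0$. □

Taking $N(a,\zeta)=a+\zeta$, $\eta(x,y)=x-y$, $g=I$ and $b(x,v)=\langle Gx,v\rangle$, we obtain a statement about ordinary variational inequalities.

**Corollary 3.1** *Let $D\subset\ell_p$ be nonempty, bounded, closed and convex, and let $E,F,G:D\to\ell_q$ be continuous. Suppose that $E$ has relatively compact range, $F$ is $\beta$-strongly monotone, and $G$ has Lipschitz constant less than $\Lambda_p\beta$. Then some $u\in D$ satisfies $\langle Eu+Fu+Gu,v-u\rangle\ge0$ for all $v\in D$.*

*Remark 3.1* For the network with the single edge $\{0,1\}$, inequality (3.7) needs no assumption on $D$. The proof therefore also gives $\kappa(B)\ge1$ for every reflexive $B$, which is [7, Theorem 3.1].

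*Remark 3.2* Deleting the word "affine" from (H1) leaves the four-point condition used for friction functionals [15]. Affinity entered only in the second bound of (3.5). Without it, $\lim_C\ell(u_C)\le Ld^2$, so that bound holds with $2Ld^2$. Theorem 3.1 thus remains true for such functionals if $2\gamma r<\Lambda_p\beta$.

## 4 Nonexistence of solutions and the exact solvability constant

**Example 4.1** (after [8]) Let $B=L_p[0,1]$, $1<p<\infty$. Independent Gaussian variables span a subspace $H$ isometric to $\ell_2$. Let $D$ be its unit ball, $(e_k)_{k\ge1}$ an orthonormal basis, and $S$ the right shift. The duality map $J$ of $B$ satisfies $\langle Jx,y\rangle=(x,y)_H$ on $H$. Take
$$F=J,\quad Eu=(\|u\|-1)Je_1,\quad N(a,\zeta)=a+\zeta,\quad b(x,y)=-(Sx,y)_H,$$
with $g=I$ and $\eta(x,y)=x-y$. Then $\beta=\gamma r=1$, and (2.1) says that $u=Su+(1-\|u\|)e_1$. All coordinates of $u$ would equal $1-\|u\|$, which is impossible. Hence $\kappa(L_p[0,1])=1$.

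In the rest of this section $X=\ell_p(\mathbb Z)$, $\Lambda=\Lambda_p$, and $\Sigma=\{x\in X:x\ge0,\ \sum x_k\le1\}$.

**Lemma 4.1** *There is a map $\Phi:X^*\to\Sigma$ such that $\Phi(\Lambda e_k)=e_k$ for all $k$ and*
$$\langle\xi-\zeta,\Phi\xi-\Phi\zeta\rangle\ge\|\Phi\xi-\Phi\zeta\|^2,\quad\forall\xi,\zeta\in X^*. \tag{4.1}$$

*Proof* The set $\Sigma$ is weakly compact, and each requirement is closed in the product of the weak topologies. It therefore suffices to define $\Phi$ on a finite set $V\subset X^*$. After enlarging $V$ and relabelling coordinates, we may assume that $0\in V$ and that the points $\Lambda e_k$ in $V$ are $\Lambda e_1,\dots,\Lambda e_n$, with $n\ge1$. Regard these $n+1$ points as terminals.

Consider the compact convex set of maps $h:V\to\Sigma_n$ with $h(0)=0$ and $h(\Lambda e_i)=e_i$. On it, the functions
$$G_{\xi\zeta}(h)=\langle\xi-\zeta,h(\xi)-h(\zeta)\rangle-\|h(\xi)-h(\zeta)\|_p^2$$
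are continuous and concave. Given weights $w_{\xi\zeta}\ge0$, choose $h$ as in Definition 2.3. By (2.3) with $f(\xi)=(\xi_1,\dots,\xi_n)$,
$$\sum_{\{\xi,\zeta\}}w_{\xi\zeta}G_{\xi\zeta}(h)=\Lambda\mathcal E_2-\mathcal E_p\ge0.$$
Lemma 2.1(b) completes the proof. □

**Lemma 4.2** *For every $R>0$ there are a symmetric linear operator $T:X\to X^*$ of norm one, a positive integer $P$, and a uniformly continuous curve $z:\mathbb R\to X$ of unit vectors such that*

(a) *$\|Tz(s)-Jz(s)\|\le R$ for all $s$;*

(b) *$z(s)$ and $z(t)$ have disjoint supports if $|s-t|\ge P$;*

(c) *$\inf_{|s-t|\ge\tau}\|z(s)-z(t)\|>0$ for every $\tau>0$.*

*Proof* Let $S$ be the shift, let $n>9$, and consider $W=I+S+\dots+S^{n-1}:X\to\ell_2(\mathbb Z)$. Then $\|W\|\ge\sqrt n$ and $\|W(S-I)\|\le2$. Put $T=W^*W/\|W\|^2$, and choose a finitely supported unit vector $f$ with $\|Wf\|\ge\|W\|-1$. For $s=k+\theta$, with $k\in\mathbb Z$ and $0\le\theta\le1$, put
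$$f_s=(1-\theta)S^kf+\theta S^{k+1}f,\qquad z(s)=f_s/\|f_s\|.$$
Since $\|f_s\|\le1$ and $\|Wf_s\|\ge\|W\|-3$, we have
$$\|Tz(s)+Jz(s)\|\ge1+\langle Tz(s),z(s)\rangle\ge1+(1-3/\sqrt n)^2.$$
Uniform convexity of $X^*$ gives (a) for large $n$. Finite support gives (b). The shifts of $f$ are linearly independent, so $z$ is injective. Uniform continuity and (c) now follow by compactness from (b) and $z(s+1)=Sz(s)$. □

**Theorem 4.1** *Let $1<p\le2$ and $c>\Lambda_p$. There is a problem (2.1) in $\ell_p$ that satisfies (H1)–(H4) with $\gamma r=c\beta$ and has no solution. In it, $\eta(x,y)=x-y$, $g=I$, $b$ is a symmetric bilinear form of norm $\gamma$ on $\ell_p$, and $E$ has finite-dimensional range. Consequently,*
$$\kappa(\ell_p)=\Lambda_p.$$

*Proof* Choose $\beta\in(0,1)$ with $L:=c\beta>\Lambda$. Put $\omega=(L-\Lambda)/6$ and $R=\omega/L<1/6$, and take $T,P,z$ from Lemma 4.2. Choose $\tau>0$, and then $\rho\in(0,R/6]$, such that
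$$\|z(s)-z(t)\|\le R/3\ \text{ if }|s-t|\le3\tau,\qquad\|z(s)-z(t)\|\ge4\rho\ \text{ if }|s-t|\ge\tau. \tag{4.2}$$
Finally, choose $\varepsilon>0$ with $\varepsilon(2L+\omega)^2\le2\omega\rho$ and $\beta':=(1+\varepsilon/(p-1))^{-1}>\beta$.

*Step 1: maps that are locally constant near the curve.* Suppose that $\|\xi-Le_k\|\le3\omega$. The $k$th coordinate of $\xi-\Lambda e_k$ is at least $3\omega$, and all its other coordinates are at most $3\omega$. Hence $\langle\xi-\Lambda e_k,x-e_k\rangle\le0$ for $x\in\Sigma$, and (4.1) forces $\Phi\xi=e_k$.

For $0\le s<P$, let $U_s:X\to X$ be the linear isometry with $U_se_k=z(s+kP)$. Put $\Phi_s=U_s\Phi U_s^*$, and extend this family $P$-periodically in $s$. Each $\Phi_s$ satisfies (4.1), so it is monotone and $1$-Lipschitz. Its values lie in the unit ball. Since $U_s^*Jz(s+kP)=e_k$ for $0\le s<P$, we have, for every real $s$,
$$\Phi_s\xi=z(s)\quad\text{if }\|\xi-LJz(s)\|\le3\omega. \tag{4.3}$$

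*Step 2: strongly monotone operators.* By Lemma 2.1(c), the map $A_s=(\Phi_s+\varepsilon J^{-1})^{-1}:X\to X^*$ is well defined. If $\xi=A_sx$, then $x=\Phi_s\xi+v$, where $Jv=\varepsilon\xi$. For two such triples,
$$\langle\xi-\xi',x-x'\rangle\ge\|\Phi_s\xi-\Phi_s\xi'\|^2+\frac{p-1}{\varepsilon}\|v-v'\|^2\ge\beta'\|x-x'\|^2.$$
Thus $A_s$ is $\beta'$-strongly monotone. Also $\|A_sx\|\le(\|x\|+1)/\varepsilon$. The first inequality then shows that $v$, and hence $A_sx$, depends continuously on $x$.

Let $\|x-z(s)\|\le R$. Then $\|LTx-LJz(s)\|\le2\omega$. By (4.3) and monotonicity, $\langle\xi-\zeta,\Phi_s\xi-z(s)\rangle\ge0$ whenever $\|\zeta-LTx\|\le\omega$. This means that
$$\langle\xi-LTx,\Phi_s\xi-z(s)\rangle\ge\omega\|\Phi_s\xi-z(s)\|.$$
By the choice of $\varepsilon$,
$$\langle\xi-LTx,v\rangle\ge\|v\|^2/\varepsilon-2L\|v\|\ge\omega\|v\|-\omega\rho/2.$$
Adding these inequalities gives
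$$\langle A_sx-LTx,x-z(s)\rangle\ge\omega\bigl(\|x-z(s)\|-\rho/2\bigr). \tag{4.4}$$

*Step 3: reduction to finitely many operators.* Interpolate $s\mapsto A_s$ linearly between the points of $(P/m)\mathbb Z$. By periodicity, the result has the form
$$\tilde A_\sigma=\sum_{j=1}^m\chi_j(\sigma)G_j,\qquad G_j=A_{jP/m},$$
where the $\chi_j$ are continuous, nonnegative, and sum to one. For large $m$,
$$\langle\tilde A_\sigma x-LTx,x-z(\sigma)\rangle>0\quad\text{if }\rho\le\|x-z(\sigma)\|\le2R/3. \tag{4.5}$$
Indeed, $o_m:=\sup_{|s-\sigma|\le P/m}\|z(s)-z(\sigma)\|$ tends to zero. When $o_m\le R/3$, inequality (4.4) bounds the left side below by $\omega(\rho/2-o_m)-(3/\varepsilon+2L)o_m$. Fix such an $m$.

Put also $G_0x=MJ(x-z(0))$, where $M>\max\{1/(p-1),2L/\rho\}$. This operator is $\beta'$-strongly monotone, and
$$\langle G_0x-LTx,x-z(0)\rangle>0\quad\text{if }\|x\|\le2\text{ and }\|x-z(0)\|\ge\rho. \tag{4.6}$$

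*Step 4: an inequality without solutions.* Let $B=\mathbb R\oplus_pX$, which is isometric to $\ell_p$, and let $D=[-2,2]\times\{x:\|x\|\le2\}$. Put
$$\Delta(x)=\inf_{s\ge0}\|x-z(s)\|,\qquad k(x,s)=\bigl(2\rho-\|x-z(s)\|\bigr)_+.$$
On the closed set $\{\Delta\le\rho\}$, define
$$t(x)=\frac{\int_0^\infty s\,k(x,s)\,ds}{\int_0^\infty k(x,s)\,ds}.$$
By (4.2), any two values of $s$ with $k(x,s)>0$ differ by less than $\tau$. Hence $t$ is continuous on this set, and there
$$|t(x)-s|\le\tau\quad\text{whenever }s\ge0\text{ and }\|x-z(s)\|<2\rho. \tag{4.7}$$
Extend $t$ continuously to $X$ by Tietze's theorem. For $u=(y,x)\in D$, put
$$\sigma=\bigl(t(x)-2\tau\min\{y,1\}\bigr)_+,\qquad\vartheta=(y-1)_+,$$
$$\phi_0=\min\bigl\{\|x-z(0)\|-\rho,\ \max\{\Delta(x)-\rho,\,y-1\}\bigr\},\qquad\phi=\max\{-1-y,\ \phi_0\},$$
$$\mathcal Tu=\bigl(-\phi,\ (1-\vartheta)\tilde A_\sigma x+\vartheta G_0x-LTx\bigr).$$

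Suppose that $\langle\mathcal Tu,u'-u\rangle\ge0$ for all $u'\in D$. If $\phi<0$, varying the first coordinate forces $y=-2$, where in fact $\phi\ge1$. If $\phi>0$, it forces $y=2$. Then $\vartheta=1$ and $\|x-z(0)\|>\rho$, so the choice $u'=(y,z(0))$ contradicts (4.6).

Thus $\phi=0$, which implies $y\ge-1$ and $\Delta(x)\le\rho$. Choose $s\ge0$ with $\|x-z(s)\|<2\rho$. By (4.7), $|\sigma-s|\le3\tau$, so $\|x-z(\sigma)\|\le2\rho+R/3\le2R/3$. We also have $\|x-z(\sigma)\|\ge\rho$, as the following cases show.

- If $y=-1$, then $\sigma\ge s+\tau$, and (4.2) applies.
- If $-1<y<1$, then $\phi_0=0$, so $\Delta(x)\ge\rho$.
- If $y\ge1$, then $\phi_0=0$, so $\|x-z(0)\|\ge\rho$. This settles the case $\sigma=0$. Otherwise $\sigma\le s-\tau$, and (4.2) applies.

Moreover, if $\vartheta>0$, then $\phi_0=0$ forces $\|x-z(0)\|=\rho$. By (4.7), $t(x)\le\tau$, and so $\sigma=0$. In every case, (4.5) and (4.6) show that $u'=(y,z(\sigma))$ satisfies $\langle\mathcal Tu,u'-u\rangle<0$. This is a contradiction.

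*Step 5: the form (2.1).* Define $M'>0$ by $1/M'+1/\beta'=1/\beta$. The maps $F_j(y,x)=(M'y,G_jx)$, $0\le j\le m$, are continuous, bounded and $\beta$-strongly monotone on $D$. Fix an isomorphism $\zeta\mapsto(\zeta^0,\dots,\zeta^m)$ of $B^*$ onto $(B^*)^{m+1}$, and define $F$ by $(Fu)^j=F_ju$. Let $Q$ be the radial retraction of $B^*$ onto a ball containing $F(D)$.

For $a\in B^*$, let $\hat a$ be its $\mathbb R$-component. Fix $m+1$ other coordinates, and let $\lambda(a)$ be their Euclidean projection onto the probability simplex. Put
$$N(a,\zeta)=(\hat a,0)+\sum_{j=0}^m\lambda_j(a)(Q\zeta)^j.$$
Then $N$ is Lipschitz in $a$, uniformly in $\zeta$, and each $N(a,F\cdot)$ is $\beta$-strongly monotone.

Let $Eu$ have $\mathbb R$-component $-M'y-\phi$, the entries $\vartheta,(1-\vartheta)\chi_1(\sigma),\dots,(1-\vartheta)\chi_m(\sigma)$ in the chosen coordinates, and zeros elsewhere. The map $E$ is continuous, with bounded finite-dimensional range. Finally, let $g=I$, $\eta(u,u')=u-u'$, and
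$$b\bigl((y,x),(y',x')\bigr)=-L\langle Tx,x'\rangle.$$
Conditions (H1)–(H4) hold with $\gamma=L$ and $r=1$, and (2.1) is the inequality of Step 4. Hence $\kappa(\ell_p)\le\Lambda_p$. Theorem 3.1 gives the reverse inequality. □

*Remark 4.1* For $p<2$ we do not decide the endpoint $\gamma r=\Lambda_p\beta$. The example uses a nonadditive $N$, as [7] permits, so it does not show that $\Lambda_p$ is optimal in the additive setting of Corollary 3.1.

## 5 Asymptotic value of the solvability constant

**Lemma 5.1** *In a network, let $d_1^*(s,t)\ge\dots\ge d_n^*(s,t)$ be the absolute values of the coordinates of $h(s)-h(t)$. Then*
$$\sum_{\{s,t\}}w_{st}\sum_{k=1}^n(k-1)\,d_k^*(s,t)^2\le\tfrac12\,\mathcal E_2.$$

*Proof* An edge of weight $w$ may be subdivided by interpolating $h$ linearly and giving the weight $w/\lambda$ to a piece of relative length $\lambda$. This produces a network and changes neither side of the inequality. We may therefore assume that no difference $h_i-h_j$ takes strictly opposite signs at the ends of an edge.

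Orient the edges, and write $d_i$ for the increment of $h_i$. For $i<j$, the increment $d_{ij}$ of $\min\{h_i,h_j\}$ equals $d_i$ or $d_j$. Hence $d_{ij}(d_i+d_j)=d_{ij}^2+d_id_j$. Since $\min\{h_i,h_j\}$ vanishes on all terminals, (2.3) gives $\sum w\,d_{ij}(d_i+d_j)=0$, where the sum runs over the edges. Therefore
$$\sum w\min\{d_i^2,d_j^2\}\le\sum w\,d_{ij}^2=-\sum w\,d_id_j.$$
Sum over $i<j$. The left side becomes the quantity to be estimated. The right side becomes $\frac12\sum w\bigl(\sum_id_i^2-(\sum_id_i)^2\bigr)\le\frac12\mathcal E_2$. □

**Lemma 5.2** *Let $x_1\ge\dots\ge x_n>0$, let $\pi$ be an involution of $\{1,\dots,n\}$, and let $c>0$ satisfy*
$$c\sum_{i\le k}(x_i-x_{\pi(i)})\le\sum_{i>k}x_i,\qquad1\le k<n. \tag{5.1}$$
*Then $\Lambda_p\ge\frac c2\,\|x-x\circ\pi\|_p^2/\|x\|_1^2$.*

*Proof* Decreasing $c$ slightly makes (5.1) strict. By continuity and scaling, we may then assume that $x$ is strictly decreasing and $\|x\|_1=1$. Define $c_k\ge0$ by
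$$c\sum_{i\le k}(x_i-x_{\pi(i)})+c_k(x_k-x_{k+1})-\sum_{i>k}x_i=0. \tag{5.2}$$

Take the permutations $\sigma$ of $\{1,\dots,n\}$ as nonterminal vertices, with $h(\sigma)=\sum_kx_ke_{\sigma(k)}$. Let $\tau_k$ transpose $k$ and $k+1$. Join $\sigma$ to $\sigma\pi$ with weight $c$, to $\sigma\tau_k$ with weight $c_k$, and to the terminal $\sigma(1)$ with weight $1$. If $\pi=\tau_k$, the two weights are added.

The sum of the coordinates $\sigma(1),\dots,\sigma(k)$ of $\sum_tw_{\sigma t}(h(\sigma)-h(t))$ is the left side of (5.2) for $k<n$, and is zero for $k=n$. So this is a network. By (2.4), $\mathcal E_2=n!\,(1-x_1)\le n!$. The edges $\{\sigma,\sigma\pi\}$ alone contribute at least $\frac12n!\,c\,\|x-x\circ\pi\|_p^2$ to $\mathcal E_p$. □

**Theorem 5.1** *For $1<p<2$, $\nu=p/(2-p)$ and every $\theta>0$,*
$$\Lambda_p\le\Bigl(\theta+\frac12\Bigr)\Bigl(\sum_{k=0}^\infty(\theta+k)^{-\nu}\Bigr)^{1/\nu}. \tag{5.3}$$
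*Moreover,*
$$\lim_{p\downarrow1}\,(p-1)\,\kappa(\ell_p)=\lim_{p\downarrow1}\,(p-1)\Lambda_p=\frac14.$$

*Proof* For each edge increment $d$, Hölder's inequality gives
$$\|d\|_p^2\le\Bigl(\sum_{k\ge0}(\theta+k)^{-\nu}\Bigr)^{1/\nu}\sum_{k=1}^n(\theta+k-1)(d_k^*)^2.$$
Summing over the edges and using Lemma 5.1 proves (5.3). As $p\downarrow1$, the last factor in (5.3) is asymptotic to $1/(\nu-1)$, and hence to $1/(2(p-1))$. Since $\theta>0$ is arbitrary, $\limsup_{p\downarrow1}(p-1)\Lambda_p\le1/4$.

For the lower bound, fix a small $\varepsilon>0$ and put
$$k_0=\lceil\varepsilon^{-2}\rceil,\qquad m_j=\lfloor\varepsilon k_j\rfloor,\qquad k_{j+1}=k_j+2m_j.$$
Let $x_k=k_0^{-p}$ and $\pi(k)=k$ for $k\le k_0$. On the block $k_j<k\le k_{j+1}$, let $x_k$ equal $k_j^{-p}$ on the first half and $k_{j+1}^{-p}$ on the second, and let $\pi$ exchange the halves. For $k>k_0$ we have, with absolute constants in the error terms,
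$$x_k=(1+O(\varepsilon))k^{-p},\qquad|x_k-x_{\pi(k)}|=(1+O(\varepsilon))\,2p\varepsilon k^{-p},$$
$$\sum_{i\le k}(x_i-x_{\pi(i)})\le(1+O(\varepsilon))\,2p\varepsilon^2k^{1-p},\qquad\sum_{i>k}x_i=(1+O(\varepsilon))\frac{k^{1-p}}{p-1}.$$
The third estimate holds because complete blocks contribute zero and the current block contributes at most $m_j(k_j^{-p}-k_{j+1}^{-p})$. Hence (5.1) holds for all $k\ge1$ with
$$c=\frac{1-O(\varepsilon)}{2p(p-1)\varepsilon^2}.$$
Furthermore,
$$\|x\|_1=(1+O(\varepsilon))\frac{p\,k_0^{1-p}}{p-1},\qquad\|x-x\circ\pi\|_p^2=(1+O(\varepsilon))\,4p^2\varepsilon^2\Bigl(\frac{k_0^{1-p^2}}{p^2-1}\Bigr)^{2/p}.$$

To obtain a finite sequence, keep the first $k_j$ terms. Replace the tail by finitely many equal terms with the same sum, each at most $x_{k_j}$, and let $\pi$ fix their indices. This preserves (5.1) and $\|x\|_1$. Applying Lemma 5.2 and letting $j\to\infty$, we get
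$$\Lambda_p\ge(1-O(\varepsilon))\,\frac{p-1}{p}\,k_0^{2/p-2}\,(p^2-1)^{-2/p}.$$
Thus $\liminf_{p\downarrow1}(p-1)\Lambda_p\ge(1-O(\varepsilon))/4$. Let $\varepsilon\downarrow0$ and use Theorem 4.1. □

*Remark 5.1* We have no closed formula for $\Lambda_p$ when $p<2$, but the bounds can be close even for $p$ far from $1$. Lemma 2.2 with $n=4$ and (5.3) with $\theta=2$ give $1.37<\kappa(\ell_{3/2})<1.47$.
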